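# THE FIRST-ORDER COMPLEXITY OF GLOBALLY OPTIMAL ONLINE ROBUSTNESS CONTROL WITH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online conditional robust optimization, a learner announces a decision and a loss certificate in every round. It seeks small certificates that are violated in at most a fraction $\alpha$ of the rounds. This constraint is nonconvex even for convex losses. We determine the cost of reaching the *global* optimum when the certificate and the robustness margin are bounded, convex and Lipschitz in a $d$-dimensional parameter, and are accessed through values and subgradients. For i.i.d. data, fixed $\alpha\le1/2$, $d\ge3$ and small $\varepsilon$, the number of oracle calls needed to bring the expected average certificate within $\varepsilon$ of the optimum is
$$\exp\Big(\Theta\Big(d\log\Big(1+\frac1{d\varepsilon^2}\Big)\Big)\Big).$$
Hence the minimax regret with one call per round is $\Theta(T/\sqrt{\log T})$ in every dimension $d\ge\log T$. The upper bound comes from a population algorithm with a random external threshold. It needs no assumption on the data distribution and respects the violation budget at all times on every sequence. The lower bound holds for all randomized first-order methods, even if they know the distribution.

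## 1 INTRODUCTION

Risk-sensitive decisions often come with a promise that the loss will rarely exceed a stated bound. Conditional robust optimization (CRO) obtains such a certificate by minimizing the worst-case loss over a prediction set (Chenreddy et al., 2022). Recent work treats the certificate itself as the objective and constrains the probability that it is violated (Kiyani et al., 2025; Hu et al., 2026).

Online Conformal Robustness Control (OCRC; Anonymous, 2027) brings this formulation to data streams. A parameter $\theta$ determines a decision $z_\theta(x)$ and a certificate $r_\theta(x)$. For a loss $\phi$, the target is
$$\min_{\theta\in\Theta}\ \frac1T\sum_{t=1}^T r_\theta(X_t)\quad\text{s.t.}\quad\frac1T\sum_{t=1}^T\mathbf 1\{\phi(Y_t,z_\theta(X_t))>r_\theta(X_t)\}\le\alpha. \tag{1}$$
OCRC adds an external threshold to the certificate to control violations, and it updates $\theta$ with one gradient per round. Its efficiency results are a saddle-regret bound, which assumes that a smoothed Lagrangian is convex, and a stationarity bound.

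These results leave the main question open. The purpose of controlling robustness directly is to obtain the smallest valid certificate. But even for linear losses, (1) is a nonconvex chance-constrained problem, so stationarity does not imply optimality. Can a method that sees one gradient per round reach the global optimum, and how fast? Exhaustive search needs a number of rounds exponential in the dimension, so it is not clear that any dimension-free guarantee exists.

We answer this question when $r_\theta(x)$ and $\phi(y,z_\theta(x))-r_\theta(x)$ are bounded, convex and Lipschitz in $\theta$. The chance constraint remains nonconvex and is not smoothed. The answer is governed by
$$\Gamma_d(\varepsilon)=d\log\Big(1+\frac1{d\varepsilon^2}\Big)\le\frac1{\varepsilon^2}.$$
Our contributions, under these conditions, are the following.

1. **Global optimality with one gradient per round.** We give an algorithm that has at most $\alpha t$ violations by every time $t$, on every sequence. On i.i.d. data, its expected average certificate is within $\varepsilon$ of the global optimum after $e^{O(\Gamma_d(\varepsilon))}\alpha^{-O(1)}$ rounds. On exchangeable data it competes with (1). On any fixed sequence it competes with (1) solved separately on each block of rounds.
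2. **A matching lower bound.** For $d\ge3$ and small $\varepsilon$, every valid method needs $e^{\Omega(\Gamma_d(\varepsilon))}$ first-order oracle calls. No complexity-theoretic conjecture is used.
3. **The value of a larger violation budget.** Against comparators that must meet a stricter level $\beta\le\alpha$, the optimal excess certificate in high dimension and for large $T$ is of order $\beta/(\alpha\sqrt{\log T})$. Here our bounds differ by a factor $\sqrt{\log(e\alpha/\beta)}$.

## 2 RELATED WORKS

**Online conformal prediction and decision-making.** Adaptive conformal inference controls long-run errors by feedback (Gibbs & Candès, 2021). Recent work studies the cost of enforcing such control (Gui et al., 2026) and the online control of conditional value-at-risk, or CVaR (Chen et al., 2026). On arbitrary sequences, the best fixed comparator that is feasible only over the whole horizon is generally unattainable (Mannor et al., 2009; Srinivas, 2025). Our blockwise benchmark is in the spirit of the window benchmark of Liakopoulos et al. (2019) for convex constraints.

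**Chance-constrained optimization.** These problems are NP-hard (Luedtke et al., 2010) and hard to approximate (Xie & Ahmed, 2020). Convex approximations include CVaR (Nemirovski & Shapiro, 2006) and ALSO-X (Jiang & Xie, 2022), and both can be suboptimal. Sequential convex methods reach stationary points (Hong et al., 2011). We study global optimization in the oracle model of Nemirovski & Yudin (1983). Our lower bounds hide a spike on a convex body, a device known from lower bounds for diameter estimation (Lovász & Simonovits, 1992).

**Agnostic learning with a margin.** The closest quantitative results concern proper learning of halfspaces with margin $\gamma$ (Ben-David & Simon, 2000). Diakonikolas et al. (2020) obtain approximation ratio $1+\delta$ with running-time factor $(1/\delta)^{O(1/\gamma^2)}$, by restarting a mistake-bounded learner. Diakonikolas et al. (2019) obtain ratio $C$ and additive error $\varepsilon$ with factor $(1/\varepsilon)^{\tilde O(1/(C\gamma)^2)}$. They also prove a $2^{(1/\gamma)^{2-o(1)}}$ lower bound for constant ratios under the randomized Exponential Time Hypothesis. Ben-David et al. (2009) obtain online margin bounds by aggregating very large families of experts.

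An exponent of roughly $1/\gamma^2$ is thus known for halfspaces. We treat general convex losses with an objective and an exact violation budget, use one gradient per round, and obtain the exponent without logarithmic slack in every dimension $d\ge3$. Our lower bound is unconditional, but it concerns black-box losses and does not cover explicitly given linear ones.

**Population methods.** Discarding and copying particles is classical (Aldous & Vazirani, 1994; Del Moral, 2004). Our analysis also draws on the link between gradient descent and Gaussian exponential weights (van der Hoeven et al., 2018), on fixed share (Herbster & Warmuth, 1998), and on the step size of Polyak (1969). The new ingredient is a threshold distribution under which discarding and gradient steps balance exactly.

## 3 POPULATION ROBUSTNESS CONTROL

### 3.1 Problem Setup

Fix $\alpha\in(0,1/2]$ and $\Theta\subset\mathbb R^d$. For a stream $(X_t,Y_t)_{t\ge1}$, define the base certificate and the robustness margin by
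$$r_t(\theta)=r_\theta(X_t),\qquad V_t(\theta)=\phi(Y_t,z_\theta(X_t))-r_\theta(X_t).$$
Before seeing $Y_t$, the learner picks $\theta_t\in\Theta$ and an external threshold $q_t\ge0$. It deploys $z_{\theta_t}(X_t)$ with certificate $b_t=r_t(\theta_t)+q_t$. The violation indicator is $e_t=\mathbf 1\{V_t(\theta_t)>q_t\}$. We write $\bar b_T=T^{-1}\sum_{t\le T}b_t$.

The learner accesses the problem through a *first-order oracle*. A call specifies a data point and a parameter. It returns the value and a subgradient of both the base certificate and the margin. Observing one's own loss counts as a call.

For i.i.d. data and $\beta\in(0,\alpha]$, let
$$\mathrm{OPT}_\beta=\inf\big\{\mathbb E\,r_1(\theta):\theta\in\Theta,\ \mathbb P\{V_1(\theta)>0\}\le\beta\big\},$$
with $\inf\emptyset=\infty$. The *excess certificate* is $\mathbb E\bar b_T-\mathrm{OPT}_\beta$, and the regret is $T$ times this quantity. The main case is $\beta=\alpha$. Throughout, $C=\alpha/\beta$.

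### 3.2 Randomizing the external threshold

We maintain $N$ parameters, called particles, and deploy a random one in each round. Only that particle is then changed. A *move* may leave it unchanged, discard it, or take a *step of size $\eta$ on a function $h$*, which means
$$\theta\leftarrow\Pi_\Theta(\theta-\eta g),\qquad g\in\partial h(\theta).$$
The moves depend on a scale $\sigma>0$ and a small rate $\zeta>0$.

**Certificate move.** Discard $\theta$ with probability $\zeta r_t(\theta)$. Otherwise take a step of size $\zeta\sigma^2$ on $r_t$.

**Robustness move A, used if $C<30$.** Set $\kappa=1$. The threshold is drawn from the Rayleigh law
$$\mathbb P\{q_t\ge v\}=e^{-v^2/(2\sigma^2)},\qquad v\ge0.$$
Let $v=V_t(\theta)$. If $v\le0$, leave $\theta$ unchanged. If $0<v\le q_t$, take a step of size $v$ on $V_t$. If $v>q_t$, discard $\theta$.

**Robustness move B, used if $C\ge30$.** Set
$$H=C/10,\qquad s=\frac{\log(4H)}{H^2},\qquad\kappa=s/4,\qquad q_t=\sigma\sqrt{2s}.$$
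If $V_t(\theta)\le q_t$, leave $\theta$ unchanged. Otherwise:

- with probability $\kappa$, discard it;
- with probability $1-2\kappa$, take a step of size $q_t$ on $V_t$;
- with probability $\kappa$, take a step of size $-Hq_t$ on $V_t$.

Fix $\theta_0\in\Theta$, and let $\pi_0$ be the law of $\Pi_\Theta(\theta_0+W)$ with $W\sim N(0,I_d/d)$.

> **Algorithm 1: Population robustness control**
>
> **Input:** levels $\alpha,\beta$, scale $\sigma$, rate $\zeta$, population size $N$, block length $m$, warm-up length $T_0$.
>
> Place all particles at $\theta_0$ and set $\lambda=0$. A *safe round* uses $(\theta_t,q_t)=(\theta_0,1)$ and changes no particle. Play $T_0$ safe rounds. Then repeat the following for each block of $m$ rounds.
>
> 1. If $\lambda>2/\alpha$, make every round of the block safe. Otherwise perform steps 2–4 in each round.
> 2. Pick a uniformly random particle $\theta_t$ and independently draw $q_t$. Deploy the decision and certificate. Observe $Y_t$ and call the oracle at $\theta_t$.
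> 3. Apply the certificate move with probability $1/2$, the robustness move with probability $\zeta\lambda/(2\kappa)$, and no move otherwise.
> 4. If the particle is discarded, replace it. With probability $\zeta^2$ use a draw from $\pi_0$. Otherwise copy a uniformly random particle of the population at the start of the round.
> 5. At the end of the block, set $\lambda\leftarrow[\lambda+\zeta(\bar e-\alpha)]_+$, where $\bar e$ is the block's violation frequency.

**Remark 1.** *To see why the Rayleigh law appears, score a particle by $\exp(-\|\theta-\theta^*\|^2/(2\sigma^2))$, where $\theta^*$ is a comparator that is robust in this round. Under move A, a particle with margin $v>0$ survives with probability $e^{-v^2/(2\sigma^2)}$. If it survives, its step multiplies its score by at least $e^{v^2/(2\sigma^2)}$. No score is lost in expectation, and each violation frees a slot for a new copy. Violations therefore make the total score grow, and that score is bounded. In move B, the rare uphill step protects comparators that violate the constraint by a large amount.*

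## 4 THEORETICAL RESULTS

All results on robustness control use one assumption.

**Assumption 1.** *$\Theta$ is closed and convex with diameter at most $1$. For every data point, $r_t$ and $V_t$ are convex on $\Theta$, with $0\le r_t\le1$ and $V_t\le1$. The subgradients returned by the oracle have Euclidean norm at most $1$.*

After rescaling, this holds whenever $\phi$ is bounded, convex and Lipschitz in $z$, and $z_\theta(x),r_\theta(x)$ are affine in a bounded parameter $\theta$ with bounded features. Linear and newsvendor losses on bounded domains are examples. Without covariates, $\theta=(z,r)$ represents every pair that any prediction set can produce. The assumption need not hold when $\theta$ parameterizes an ellipsoid.

Given an accuracy $\varepsilon\in(0,1)$, the *default setting* is
$$\sigma=\min\Big\{1,\frac{\varepsilon C}{80\sqrt{\log(eC)}}\Big\},\qquad\zeta=\frac{\varepsilon\beta^2}{24},$$
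$$A=e^{\Gamma_d(\sigma)},\qquad N=\lceil A^2\zeta^{-6}\rceil,\qquad m=\lceil\zeta^{-2}N\log(A/\zeta^2)\rceil, \tag{2}$$
together with $T_0=\lceil4m/(\alpha^2\zeta)\rceil$ and $T_1=2(T_0+m)/\zeta$. Thus
$$\log T_1\le3\Gamma_d(\sigma)+O\big(\log(1/(\varepsilon\beta))\big). \tag{3}$$
Both robustness moves have $\kappa\ge C^{-2}$, so the probabilities in step 3 sum to at most one. All constants below are universal.

The first theorem controls the hard violation event.

**Theorem 1.** *Under Assumption 1 and the default setting, Algorithm 1 satisfies $\sum_{u\le t}e_u\le\alpha t$ for every $t$, every data sequence and every outcome of its randomization.*

We next turn to efficiency. Let $J$ be the number of blocks completed by time $T$. Let $\bar r_j(\theta)$ and $\bar v_j(\theta)$ be the averages of $r_t(\theta)$ and $\mathbf 1\{V_t(\theta)>0\}$ over block $j$.

**Theorem 2.** *Under Assumption 1 and the default setting, let $T\ge T_1$.*

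*(a) For every fixed data sequence,*
$$\mathbb E\bar b_T\le\frac1J\sum_{j=1}^J\inf_{\theta\in\Theta}\Big\{\bar r_j(\theta)+\frac2\beta\big(\bar v_j(\theta)-\beta\big)_+\Big\}+\frac{3\varepsilon}4.$$

*(b) For i.i.d. data, $\mathbb E\bar b_T\le\mathrm{OPT}_\beta+\varepsilon$.*

*(c) For exchangeable data, $\mathbb E\bar b_T$ is at most $\varepsilon$ plus the expected value of the hindsight problem (1) at level $\beta$.*

The infimum in (a) is at most the global optimum of (1), at level $\beta$, on block $j$. The comparator may change from block to block.

For the lower bounds, call an algorithm *valid* if $\mathbb E\sum_{t\le T}e_t\le\alpha T$ on every i.i.d. instance satisfying Assumption 1. The algorithm may be randomized, may know $T$ and the data distribution, and may use unlimited computation. It makes at most $Q\ge1$ oracle calls in total, at any points and times.

**Theorem 3.** *Let $3\le n\le d$. For every valid algorithm, there is an i.i.d. instance satisfying Assumption 1 on which*
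$$\mathbb E\bar b_T-\mathrm{OPT}_\alpha\ge\frac{Q^{-3/n}}{7000\sqrt n}.$$

Combining the two directions gives our main result.

**Theorem 4.** *There are constants $c_1,c_2,\varepsilon_0>0$ such that the following holds for $d\ge3$, $\varepsilon\le\varepsilon_0$ and $\beta=\alpha\le1/2$, over i.i.d. instances satisfying Assumption 1.*

*(a) If $\log T\ge c_2\{\Gamma_d(\varepsilon)+\log(1/\alpha)\}$, Algorithm 1 is valid and has excess certificate at most $\varepsilon$, using at most one call per round.*

*(b) Every valid algorithm whose excess certificate is at most $\varepsilon$ on all these instances has $\log Q\ge c_1\Gamma_d(\varepsilon)$.*

*Moreover, once $T$ exceeds a fixed power of $1/\alpha$, the minimax excess certificate with one call per round is, up to constant factors,*
$$\frac1{\sqrt{\log T}}\quad\text{if }d\ge\log T,\qquad\qquad\frac{T^{-\Theta(1/d)}}{\sqrt d}\quad\text{if }3\le d\le\log T.$$

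**Remark 2.** *The hard instances have no covariates and nonnegative losses, and the learner may choose any decision and any nonnegative certificate. The lower bound therefore applies to every first-order CRO method, whatever prediction sets it uses. No change of smoothing, step sizes or parameterization gives a dimension-free polynomial rate of global convergence.*

A practitioner may accept a comparison with a stricter level $\beta$. The CVaR relaxation minimizes $\mathbb E r_1+\mathbb E(V_1)_+/\alpha$ and sets $q=\mathbb E(V_1)_+/\alpha$. It is valid by Markov's inequality, and its excess certificate is at most $\beta/\alpha$. The next theorem shows how much further first-order methods can go.

**Theorem 5.** *Let $0<\beta\le\alpha\le1/2$, and consider i.i.d. instances satisfying Assumption 1.*

*(a) In every dimension, Algorithm 1 has excess certificate at most $\varepsilon\in(0,1)$ once*
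$$\log T\ge c_3\Big\{\Big(\frac\beta{\alpha\varepsilon}\Big)^2\log\frac{e\alpha}\beta+\log\frac1{\varepsilon\beta}\Big\}.$$

*(b) If $d\ge600(\alpha/\beta)\log(4Q)$, every valid algorithm has, on some instance,*
$$\mathbb E\bar b_T-\mathrm{OPT}_\beta\ge\frac\beta{4000\,\alpha\sqrt{\log(4Q)}}.$$

Move B also has a consequence for classification. For a distribution on the unit ball of $\mathbb R^d$ with labels $y=\pm1$, let $\mathrm{err}_\gamma=\inf_{\|w\|\le1}\mathbb P\{y\,w^\top x\le\gamma\}$.

**Corollary 1.** *Let $30\le C\le1/\gamma$ and $\varepsilon\in(0,1)$. From $O(1/(\varepsilon\gamma)^2)$ samples, one can find with probability $9/10$ a halfspace with error at most $C\,\mathrm{err}_\gamma+\varepsilon$. The number of arithmetic operations is $\mathrm{poly}(d,1/\varepsilon,1/\gamma)\cdot C^{O(1/(C\gamma)^2)}$.*

This removes $1/\varepsilon$ from the base of the exponential in the bound of Diakonikolas et al. (2019).

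## 5 CONCLUSION

For convex Lipschitz certificates and margins, one gradient per round suffices to approach the global optimum of robustness control on i.i.d. data while keeping exact long-run robustness on all data. For fixed $\alpha$ and $d\ge3$, the logarithm of the oracle complexity is of order $\Gamma_d(\varepsilon)$. The algorithm is a theoretical one: its population is large, its constants are not optimized, and its guarantee concerns the average certificate of a randomized sequence of decisions.

Three questions remain open: the factor $\log(e\alpha/\beta)$ in Theorem 5, the sharp exponent of $T$ in fixed dimension, and the conditions on the data that permit polynomial rates.

## REFERENCES

D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.

Anonymous. Online conditional robust optimization with conformal robustness control. Submitted to *ICLR*, 2027.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

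S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

S. Ben-David and H. U. Simon. Efficient learning of linear perceptrons. *NeurIPS*, 2000.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

C. Chen, J. Shen, Z. Deng, and L. Lei. Adversarially robust control of conditional value-at-risk via Rockafellar-Uryasev conformal inference. arXiv:2606.00320, 2026.

A. Chenreddy, N. Bandi, and E. Delage. Data-driven conditional robust optimization. *NeurIPS*, 2022.

P. Del Moral. *Feynman-Kac Formulae*. Springer, 2004.

I. Diakonikolas, D. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.

I. Diakonikolas, D. Kane, and P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. *NeurIPS*, 2020.

I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

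Y. Gui, R. F. Barber, and C. Ma. The cost of enforcing long-run coverage: A phase transition in online conformal prediction. arXiv:2611.21542, 2026.

M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

L. J. Hong, Y. Yang, and L. Zhang. Sequential convex approximations to joint chance constrained programs: A Monte Carlo approach. *Operations Research*, 2011.

Y. Hu, J. Tan, C. Zou, Y. Bao, and H. Ren. Conformal robustness control: A new strategy for robust decision. *ICLR*, 2026.

N. Jiang and W. Xie. ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. *Operations Research*, 2022.

S. Kiyani, G. Pappas, A. Roth, and H. Hassani. Decision theoretic foundations for conformal prediction: Optimal uncertainty quantification for risk-averse agents. *ICML*, 2025.

N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. *ICML*, 2019.

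L. Lovász and M. Simonovits. On the randomized complexity of volume and diameter. *FOCS*, 1992.

J. Luedtke, S. Ahmed, and G. Nemhauser. An integer programming approach for linear programs with probabilistic constraints. *Mathematical Programming*, 2010.

S. Mannor, J. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 2006.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

B. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 1969.

V. Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.

D. van der Hoeven, T. van Erven, and W. Kotłowski. The many faces of exponential weights in online learning. *COLT*, 2018.

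W. Xie and S. Ahmed. Bicriteria approximation of chance-constrained covering problems. *Operations Research*, 2020.

## A PROOFS

### A.1 Proof of Theorem 1

Let $\lambda_j$ be the multiplier at the start of block $j$, and let $\bar e_j$ be that block's violation frequency. Safe rounds have no violations, because $V_t\le1$. Thus $\lambda$ decreases whenever it exceeds $2/\alpha$, and so $\lambda_j\le2/\alpha+\zeta\le3/\alpha$.

The update gives $\zeta\sum_{i\le j}(\bar e_i-\alpha)\le\lambda_{j+1}$. An incomplete block adds at most $m$ violations. Hence, for $t>T_0$,
$$\sum_{u\le t}e_u\le\alpha(t-T_0)+\frac{3m}{\alpha\zeta}+m\le\alpha t.$$
There are no violations up to time $T_0$. ∎

### A.2 Proof of Theorem 2

Fix the data sequence and a comparator $\theta^*\in\Theta$. Define
$$\psi(\theta)=\exp\Big(-\frac{\|\theta-\theta^*\|^2}{2\sigma^2}\Big),\qquad e_t^*=\mathbf 1\{V_t(\theta^*)>0\}.$$
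For a move applied to $\theta$, let $k(\theta)$ be the probability of discarding. Let $\theta'$ be the particle after the move, and put
$$M(\theta)=\mathbb E\big[\mathbf 1\{\text{not discarded}\}\,\psi(\theta')/\psi(\theta)\big].$$
Both quantities average over $q_t$ and the randomness of the move.

**Lemma 1.** *The following hold for every $\theta\in\Theta$.*

*(i) If $\sigma,\zeta\le1$, the certificate move has $k(\theta)=\zeta r_t(\theta)$ and $M(\theta)\ge1-\zeta r_t(\theta^*)-2\zeta^2$.*

*(ii) For any $\sigma>0$, the robustness move has $k(\theta)=\kappa\,\mathbb P\{V_t(\theta)>q_t\}$ and $M(\theta)\ge1-\kappa Ce_t^*$. Also, $\mathbb Eq_t\le40\sigma\sqrt{\log(eC)}/C$.*

*Proof.* The formulas for $k$ hold by definition. Consider a step of size $\eta\in\mathbb R$ on a convex function $h$, and put
$$a=g^\top(\theta-\theta^*)\ge h(\theta)-h(\theta^*).$$
Projection is nonexpansive and $\|g\|\le1$, so
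$$\frac{\psi(\theta')}{\psi(\theta)}\ge\exp\Big(\frac{2\eta a-\eta^2}{2\sigma^2}\Big). \tag{4}$$

*Certificate move.* Write $r=r_t(\theta)$, $r^*=r_t(\theta^*)$ and $y=\zeta(r-r^*)-\zeta^2\sigma^2/2$. Note that $y\le\zeta$. By (4),
$$M\ge(1-\zeta r)(1+y)=1-\zeta r^*-\frac{\zeta^2\sigma^2}2-\zeta ry\ge1-\zeta r^*-2\zeta^2.$$

*Move A.* If $e_t^*=1$, then $M\ge0\ge1-\kappa C$. Suppose $e_t^*=0$, and let $v=V_t(\theta)$. If $v\le0$, then $M=1$. If $v>0$, then $a\ge v$, and (4) gives
$$M\ge e^{-v^2/(2\sigma^2)}e^{v^2/(2\sigma^2)}=1.$$
Finally, $\mathbb Eq_t=\sigma\sqrt{\pi/2}\le40\sigma/C$, since $C<30$.

*Move B.* Here $H\ge3$ and $s\le1$. If $V_t(\theta)\le q_t$, then $M=1$. Otherwise write $a=-xq_t$. By (4),
$$M\ge(1-2\kappa)e^{-s(2x+1)}+\kappa e^{sH(2x-H)}. \tag{5}$$
If $e_t^*=0$, then $a>q_t$ and so $x<-1$. This gives $M\ge(1-s/2)(1+s)\ge1$.

For general $x$, the first term of (5) is at least
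$$1-2\kappa-s(2x+1)_+\ge1-\kappa(6+8x_+).$$
With $L=sH^2=\log(4H)\ge1$, the second term is
$$4\kappa H\,e^{2L(x-H)/H}\ge8\kappa(x-H)_+.$$
Hence $M\ge1-\kappa(6+8H)\ge1-\kappa C$. Finally, $q_t=\sigma\sqrt{2L}/H\le15\sigma\sqrt{\log C}/C$. ∎

The next lemma converts a lower bound on $M$ into an upper bound on the number of discards.

**Lemma 2.** *Let $\sigma>0$ and $\zeta\le1/2$, and let $A,N,m$ be as in (2). Start from any population. In each of $m$ rounds, apply a move to a uniformly random particle, with replacement as in step 4. Suppose that the move of round $t$ has $M(\theta)\ge1-k_t^*$ for all $\theta$, where $k_t^*\ge0$ is deterministic. Then*
$$\mathbb E[\text{number of discards}]\le\sum_tk_t^*+3\zeta^2m.$$

*Proof.* Put $x=1/(d\sigma^2)$. Nonexpansiveness of the projection and a Gaussian integral give
$$\int\psi\,d\pi_0\ge(1+x)^{-d/2}\exp\Big(-\frac{\|\theta_0-\theta^*\|^2}2\cdot\frac{dx}{1+x}\Big)\ge(1+x)^{-d}=\frac1A.$$
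The second inequality uses $\|\theta_0-\theta^*\|\le1$ and $x/(1+x)\le\log(1+x)$.

Let $\bar\psi$ be the population average of $\psi$, and define
$$F=(1-\zeta^2)\bar\psi+\zeta^2\int\psi\,d\pi_0\ \in[\zeta^2/A,\,1].$$
This is the expected value of $\psi$ at a replacement particle.

Condition on the population at the start of round $t$. Let $\bar k_t$ be the probability of a discard, and let $\Delta$ be the change of $\psi$ in the selected slot. Then
$$\mathbb E\Delta=\frac1N\sum_{i=1}^N\big[k(\theta^i)F+\psi(\theta^i)(M(\theta^i)-1)\big]\ge\bar k_tF-k_t^*\bar\psi.$$
The relative change of $F$ is $\xi=(1-\zeta^2)\Delta/(NF)$. Since $(1-\zeta^2)\bar\psi\le F$ and $\bar k_t\le1$,
$$N\,\mathbb E\xi\ge\bar k_t-k_t^*-\zeta^2.$$
Also $|\Delta|\le1$, so $|\xi|\le A/(\zeta^2N)\le1/2$ and $N\xi^2\le A^2/(\zeta^4N)\le\zeta^2$. The inequality $\log(1+\xi)\ge\xi-\xi^2$ now yields
$$N\,\mathbb E[\log F_{t+1}-\log F_t]\ge\bar k_t-k_t^*-2\zeta^2.$$
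Take expectations and sum over the $m$ rounds. The left side telescopes to at most $N\log(A/\zeta^2)\le\zeta^2m$. ∎

**Part (a).** Condition on the state at the start of block $j$, and suppose first that $\lambda_j\le2/\alpha$. By Lemma 1, the mixture of moves in step 3 discards with probability $\frac\zeta2\mathbb E[r_t(\theta_t)+\lambda_je_t]$. It satisfies the hypothesis of Lemma 2 with
$$k_t^*=\frac\zeta2\big(r_t(\theta^*)+2\zeta+\lambda_jCe_t^*\big).$$
Lemma 1 and the choice of $\sigma$ also give $\mathbb Eq_t\le\varepsilon/2$. Let $B_j$ be the average certificate in the block. Dividing the conclusion of Lemma 2 by $\zeta m/2$, we obtain
$$\begin{aligned}\mathbb E[B_j+\lambda_j(\bar e_j-\alpha)]&\le\bar r_j(\theta^*)+\lambda_jC(\bar v_j(\theta^*)-\beta)+\frac\varepsilon2+8\zeta\\&\le\bar r_j(\theta^*)+\frac2\beta(\bar v_j(\theta^*)-\beta)_++\frac\varepsilon2+8\zeta.\end{aligned} \tag{6}$$
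If $\lambda_j>2/\alpha$, the block is safe and $B_j+\lambda_j(\bar e_j-\alpha)\le2-\alpha\lambda_j<0$. The last bound in (6) therefore holds in every block. The algorithm does not depend on $\theta^*$, so we may take the infimum over $\theta^*$ separately in each block.

The multiplier update gives $\lambda_{j+1}^2\le\lambda_j^2+2\zeta\lambda_j(\bar e_j-\alpha)+\zeta^2$. Since $\lambda_1=0$,
$$\sum_{j\le J}\lambda_j(\bar e_j-\alpha)\ge-J\zeta/2.$$
The warm-up and the incomplete block contribute at most $2(T_0+m)/T\le\zeta$ to $\mathbb E\bar b_T$. Now sum (6) over the blocks, and use $mJ\le T$ and the nonnegativity of its right side. This proves (a) with additive error $\varepsilon/2+10\zeta\le3\varepsilon/4$.

**Parts (b) and (c).** For (b), fix any $\theta^*$ that is feasible for $\mathrm{OPT}_\beta$. Then $\bar v_j(\theta^*)$ has mean at most $\beta$ and variance at most $\beta/m$. Since $m\ge1/(\beta\zeta^2)$,
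$$\frac2\beta\,\mathbb E(\bar v_j(\theta^*)-\beta)_+\le\frac2{\sqrt{\beta m}}\le2\zeta\le\frac\varepsilon4.$$
Apply (a) conditionally on the data and take expectations.

For (c), condition on the multiset of observations and fix any $\theta^*$ that is feasible in hindsight. Each block is a uniform sample without replacement, so the same mean and variance bounds hold. The mean of $\bar r_j(\theta^*)$ is the objective of (1). ∎

### A.3 Proof of Theorem 3

Both lower bounds use the same family of instances. We work in $\mathbb R^n$; if $d>n$, the loss ignores the other coordinates. Let $\Theta$ be the centered ball of radius $1/2$, and let $z_\theta=\theta$ and $r_\theta=0$. Then $b_t=q_t$.

An outcome is a pair $y=(c,u)$ with $c\le1/2$ and $\|u\|\le1$. For a compact convex set $K$ that meets $\Theta$, put
$$\phi_K((c,u),z)=\tfrac12\big[c+u^\top z+\operatorname{dist}(z,K)\big]_+.$$
Assumption 1 holds. The *idle* outcome $(-1,0)$ gives zero loss on $\Theta$. Since $\|u\|\le1$,
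$$\phi_K((c,u),z)\ge\tfrac12\big(c+u^\top\Pi_Kz\big). \tag{7}$$
For the distance term, the oracle uses the subgradient $(z-\Pi_Kz)/\|z-\Pi_Kz\|$ outside $K$ and $0$ inside. It returns the zero subgradient when the loss is zero. Its answer is thus a function of $y$, $z$ and $\Pi_Kz$.

**Lemma 3.** *Fix a law for $Y$ and a set $K_0$ as above. Let $\theta^*$ be a random vector that lies in a set $\mathcal G$ with probability at least $1-p_1$. Suppose that*
$$\mathbb P\Big\{\nu^\top\theta^*>\max_{z\in K_0}\nu^\top z\Big\}\le p_0\quad\text{for every }\nu,$$
*and that $Qp_0+p_1\le1/2$. Put $K(\theta^*)=\operatorname{conv}(K_0\cup\{\theta^*\})$. Then every algorithm with at most $Q$ calls satisfies*
$$\sup_{\theta^*\in\mathcal G}\mathbb E_{K(\theta^*)}\bar b_T\ge\tfrac12\,\mathbb E_{K_0}\bar b_T.$$

*Proof.* Run the algorithm on $K_0$ and on $K(\theta^*)$ with the same data and random seed. The first run is independent of $\theta^*$.

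Consider one of its queries $z$, and put $\nu=z-\Pi_{K_0}z$. Then $\max_{z'\in K_0}\nu^\top z'=\nu^\top\Pi_{K_0}z$. If $\nu^\top\theta^*\le\nu^\top\Pi_{K_0}z$, the same inequality holds for every point of $K(\theta^*)$. In that case $\Pi_{K(\theta^*)}z=\Pi_{K_0}z$, and the two oracle answers agree.

Condition on the first run. By a union bound, with probability at least $1/2$ we have $\theta^*\in\mathcal G$ and all answers agree. The two runs then coincide. Certificates are nonnegative, so the claim follows by averaging. ∎

**The instance.** Let $U$ be uniform on the unit sphere of $\mathbb R^n$, and let $G$ be the distribution function of $U_1$. Its density $f(x)\propto(1-x^2)^{(n-3)/2}$ on $(-1,1)$ is nonincreasing in $|x|$. Hence $G$ is concave on $[0,\infty)$.

Put $x_0=1/(4\sqrt n)$. Chebyshev's inequality gives $\mathbb P\{|U_1|\le2/\sqrt n\}\ge3/4$, so $f(0)\ge3\sqrt n/16$. Moreover,
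$$f(2x_0)\ge f(0)\Big(1-\frac1{4n}\Big)^{n/2}\ge\frac78f(0).$$
Thus $G(2x_0)-G(x_0)\ge21/512\ge1/25$. By concavity, for $\delta\in[0,1]$,
$$G((1+\delta)x_0)\ge G(x_0)+\delta/25\ge(1+\delta/25)\,G(x_0). \tag{8}$$

Set
$$\delta=\tfrac12(2Q)^{-2/(n-1)},\qquad\tau=\frac{(1+\delta)x_0}4,\qquad w=\frac\alpha{G(x_0)}\le1.$$
Let $Y=(\tau,-U)$ with probability $w$, and let $Y$ be idle otherwise. Let $K_0$ be the centered ball of radius $1/4$. Let $\theta^*=(1+\delta)U'/4$, where $U'$ is an independent copy of $U$, and take $\mathcal G$ to be the sphere on which $\theta^*$ lies.

On the instance $K(\theta^*)$, the parameter $\theta^*$ has violation probability $wG(x_0)=\alpha$. Therefore $\mathrm{OPT}_\alpha=0$.

**The optimum is hidden.** The variable $1-U_1^2$ has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$. Its density ratio to $\mathrm{Beta}(\frac{n-1}2,1)$ is increasing, so $\mathbb P\{1-U_1^2\le x\}\le x^{(n-1)/2}$. For any unit vector $\nu$, it follows that
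$$\mathbb P\{\nu^\top\theta^*>1/4\}\le\big(1-(1+\delta)^{-2}\big)^{(n-1)/2}\le(2\delta)^{(n-1)/2}=\frac1{2Q}.$$
Lemma 3 applies with $p_1=0$.

**Validity on $K_0$ is costly.** Fix $z\in\Theta$ and $0\le q<\tau/2$. By (7) and $\|\Pi_{K_0}z\|\le1/4$, then by concavity of $G$, and finally by (8),
$$\mathbb P\{\phi_{K_0}(Y,z)>q\}\ge wG(4\tau-8q)\ge w\Big(1-\frac{2q}\tau\Big)G(4\tau)\ge\alpha\Big(1+\frac\delta{25}\Big)\Big(1-\frac{2q}\tau\Big).$$
The resulting bound is trivial for $q\ge\tau/2$. Since $Y_t$ is independent of $(\theta_t,q_t)$, we can average it over the rounds. Validity gives
$$1\ge\Big(1+\frac\delta{25}\Big)\Big(1-\frac{2\,\mathbb E_{K_0}\bar b_T}\tau\Big),$$
and hence $\mathbb E_{K_0}\bar b_T\ge\tau\delta/52$.

Finally, $\tau\ge1/(16\sqrt n)$ and $\delta\ge Q^{-3/n}/4$ for $n\ge3$. By Lemma 3, the supremum of the excess certificate is at least $Q^{-3/n}/(6656\sqrt n)$. ∎

### A.4 Proof of Theorem 4

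**Part (a).** Here $C=1$ and $\sigma=\varepsilon/80$. Bernoulli's inequality gives
$$\Gamma_d(\varepsilon/80)\le6400\,\Gamma_d(\varepsilon),\qquad\Gamma_d(\varepsilon)\ge\log(1+\varepsilon^{-2}).$$
The claim follows from (3) and Theorems 1 and 2(b).

**Part (b).** Let $c=1/7000$ and $\varepsilon_0=c^2/2$. Put
$$n=\min\{d,\lfloor c^4/\varepsilon^2\rfloor\}\ge3,\qquad x=\frac1{n\varepsilon^2}\ge c^{-4}.$$
We have $c^2x\ge\sqrt x\ge(1+x)^{1/4}$, so Theorem 3 implies
$$\log Q\ge\frac n6\log(c^2x)\ge\frac{\Gamma_n(\varepsilon)}{24}.$$
If $n=d$, this is the claim. Otherwise $\Gamma_n(\varepsilon)\ge n\ge c^4/(2\varepsilon^2)\ge c^4\Gamma_d(\varepsilon)/2$.

**The rates.** The proof of (a) works for every $\varepsilon\in(0,1)$. Let $T$ exceed a large enough power of $1/\alpha$, and solve $\Gamma_d(\varepsilon)=c'\log T$ with $c'=1/(2c_2)$. This gives excess certificate at most
$$\big[d\,(T^{c'/d}-1)\big]^{-1/2}.$$
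This quantity is always at most $(c'\log T)^{-1/2}$. When $d\le\log T$, it is $O(T^{-c'/(2d)}/\sqrt d)$. For the lower bounds, apply Theorem 3 with $Q=T$, taking $n=\lceil\log T\rceil$ in the first regime and $n=d$ in the second. ∎

### A.5 Proof of Theorem 5

**Part (a).** Combine Theorem 2(b) and (3) with
$$\Gamma_d(\sigma)\le\sigma^{-2}\le1+\frac{6400\log(eC)}{(\varepsilon C)^2}.$$

**Part (b).** We use the family of Section A.3. Set
$$D=\log(4Q),\qquad p=\frac\beta{4\alpha},\qquad n=\lceil144D/p\rceil\le d,\qquad a=\frac1{\sqrt{8np}}.$$
Then $144D\le np\le145D$. With probability $2\alpha$, let $Y=(0,u)$ for a uniformly random standard basis vector $u$. Otherwise let $Y$ be idle.

Write $\mathbb B_1$ and $\mathbb B_2$ for the unit $\ell_1$ and $\ell_2$ balls, and define
$$K_0=a\big(p\mathbf 1+\sqrt{2pD}\,\mathbb B_2+D\,\mathbb B_1\big).$$
Its center has norm $\sqrt{p/8}$, so $K_0$ meets $\Theta$.

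Let $\theta^*=a\omega$, where the $\omega_i$ are independent Bernoulli$(p)$ variables. Let $\mathcal G$ consist of the vectors with $\sum_i\omega_i\le2np$. Chebyshev's inequality allows $p_1=1/144$. On $\mathcal G$ we have $\|\theta^*\|\le1/2$, and on the instance $K(\theta^*)$ the violation probability of $\theta^*$ is at most $2\alpha\cdot2p=\beta$. Thus $\mathrm{OPT}_\beta=0$.

Bernstein's inequality (Boucheron et al., 2013) gives, for every $\nu$,
$$\mathbb P\big\{\nu^\top(\omega-p\mathbf 1)>\sqrt{2pD}\,\|\nu\|_2+D\|\nu\|_\infty\big\}\le e^{-D}=\frac1{4Q}.$$
This is exactly the event that $\nu^\top\theta^*$ exceeds the support function of $K_0$. Hence Lemma 3 applies.

Now take any point $a(p\mathbf 1+h+h')\in K_0$, where $\|h\|_2^2\le2pD$ and $\|h'\|_1\le D$. Its $i$th coordinate is below $ap/2$ only if $|h_i|\ge p/4$ or $|h_i'|\ge p/4$. The number of such coordinates is at most $32D/p+4D/p\le n/4$.

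By (7), on the instance $K_0$, every decision with threshold $q<ap/4$ is therefore violated with probability at least $3\alpha/2$. A valid algorithm uses such thresholds in at most $2/3$ of the rounds in expectation. Thus $\mathbb E_{K_0}\bar b_T\ge ap/12$. By Lemma 3, the supremum of the excess certificate is at least
$$\frac{ap}{24}\ge\frac\beta{96\,\alpha\sqrt{1160D}}>\frac\beta{4000\,\alpha\sqrt D}.\qquad∎$$

### A.6 Proof of Corollary 1

We may assume $C\,\mathrm{err}_\gamma\le1$. Fix $w^*$ in the unit ball with margin error at most $\mathrm{err}_\gamma+\varepsilon/(20C)$. Draw a sample $S$ of size $n=\lceil c/(\varepsilon\gamma)^2\rceil$, where $c$ is a large constant. Let $\hat e^*$ be the empirical margin error of $w^*$. Since $C\le1/\gamma$, Chebyshev's inequality gives $C\hat e^*\le C\,\mathrm{err}_\gamma+\varepsilon/10$ with probability at least $0.99$.

Let $\Theta$ be the centered ball of radius $1/2$, and put $V(\theta)=\gamma/2-y\,\theta^\top x$ and $\theta^*=w^*/2$. Choose $\sigma$ so that move B has threshold $\gamma/5$, and set $\zeta^2=\kappa\varepsilon/30$. Then
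$$\log A\le\sigma^{-2}=O\big(\log C/(C\gamma)^2\big).$$
Run $m$ rounds on independent uniform draws from $S$, applying move B in every round.

Let $\hat e(\theta)$ be the fraction of $S$ on which $V(\theta)>\gamma/5$. Apply Lemmas 1(ii) and 2 conditionally on the draws, and then average over them. This gives
$$\mathbb E\Big[\frac1m\sum_t\hat e(\theta_t)\,\Big|\,S\Big]\le C\hat e^*+\frac\varepsilon{10}.$$
By Markov's inequality, some iterate has $\hat e\le C\,\mathrm{err}_\gamma+\varepsilon/2$ with probability $\Omega(\varepsilon)$. Repeat the run $O(1/\varepsilon)$ times and return the iterate with the smallest $\hat e$. This succeeds with probability at least $0.99$.

Finally, $V(\theta)\le\gamma/5$ means $y\,\theta^\top x\ge3\gamma/10$. By the margin bound (Bartlett & Mendelson, 2002), with probability at least $0.99$, every $\theta\in\Theta$ has classification error at most $\hat e(\theta)+O(1/(\gamma\sqrt n))$. The last term is at most $\varepsilon/2$ for large $c$. The operation count follows from (2) and $\kappa\ge\gamma^2$. ∎
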